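# Isotonic contextual bandits under covariate drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of $K$-armed contextual bandits whose mean rewards are monotone in a $d$-dimensional context with respect to a cone. For margin exponent $\alpha$ and a fixed context distribution of bounded density, the regret over $T$ rounds is of order $T(K/T)^{\kappa}$, where $\kappa=\frac{1+\alpha}{2+d(1+\alpha)}$. We then let the context distribution drift, and constrain only its time average. If $d\ge2$ or $\alpha\le1$, the rate does not change. One tree-based policy attains it for every order of arrival, without knowing the cone, the margin or the drift. In the remaining case, $S$ stationary phases multiply the minimax regret by $\min\{S,\sqrt{T/K}\}^{(\alpha-1)/(\alpha+3)}$.

## 1 Introduction

### 1.1 Background and Motivation

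In treatment allocation, the direction in which a covariate acts is often easier to justify than its smoothness. Recovery under any therapy becomes more likely as organ function improves, although it may jump at a threshold. This suggests a contextual bandit in which every mean reward is isotonic, that is, nondecreasing in the context. Differences of isotonic functions need not be isotonic, so the best arm can change many times along an increasing path.

Such a model is sensitive to the order in which contexts arrive. An observation bounds a mean reward from above only at smaller contexts.

**Example 1.** A programme admits its most severe patients first and gradually relaxes its admission criteria. Each cohort is healthier than the earlier ones. A therapy that has failed so far may be the best one for the current cohort, and no amount of past data excludes this. A policy that waits for a valid upper confidence bound never discards the therapy. A policy that discards it for good may miss a large gain.

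This paper answers two questions. What is the optimal regret for isotonic rewards in general dimension under a margin condition? How much does drift in the contexts add to it?

### 1.2 Contributions

Our results bear on three lines of work.

1. **Shape-constrained contextual bandits:** Chatterjee and Sen (2021) introduced the isotonic model for scalar i.i.d. contexts and obtained the rate $T^{2/3}$ up to logarithms. They also allow heavy-tailed noise, which we do not. Recent work on multi-index bandits (arXiv:2612.34438) treats coordinate-wise monotone functions of several indices, with a horizon exponent that grows with their number. We therefore claim no novelty for the orthant with i.i.d. contexts and no margin. To our knowledge, the margin-dependent rates were unknown even for $d=1$. We obtain them for every dimension and cone, including the dependence on $K$.

2. **Margin conditions:** For Lipschitz rewards and a density bounded above and below, the regret exponent is $1-\frac{1+\alpha}{2+d}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). Hu et al. (2022) cover higher smoothness. We show that isotonic rewards have the Lipschitz exponent only at $\alpha=0$. As $\alpha$ grows, their exponent decreases to $1-1/d$.

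3. **Distribution shift:** Suk and Kpotufe (2021) and Cai et al. (2024) study covariate shift with Hölder rewards. There, smoothness lets a policy certify that an arm is suboptimal throughout a bin. Example 1 rules out such certificates in our setting. We instead prove a regret bound for arbitrary rewards and arbitrary context sequences, in terms of the bins that have no uniformly good arm. For isotonic rewards we then identify the cost of any number of shifts.

Appendix A gives the origins of the techniques we use.

## 2 Formulation

**Notation.** Let $[K]=\{1,\dots,K\}$ and $\mathcal X=[0,1]^d$, and assume $T\ge K\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the dimension, the cone and the constants in Assumptions 2 and 3.

**Cone order.** Let $\mathcal C\subset\mathbb R^d$ be a closed convex cone with nonempty interior and $\mathcal C\cap(-\mathcal C)=\{0\}$. Write $x\preceq y$ if $y-x\in\mathcal C$. A function $f$ is *isotonic* if $x\preceq y$ implies $f(x)\le f(y)$.

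**Context model.** The sequence $(X_1,\dots,X_T)$ is drawn before play from an arbitrary joint law and is revealed one term at a time. Its time-averaged distribution is
$$\bar P=\frac1T\sum_{t=1}^T\operatorname{Law}(X_t).$$
The sequence has *$S$ phases* if its terms are independent and their law changes at most $S-1$ times. The change points are unknown.

**Reward model.** Given the contexts, the reward vectors $r_t\in[0,1]^K$ are independent, and $r_{t,k}$ has mean $\mu_k(X_t)$ for a Borel function $\mu_k$. After seeing $X_t$, the learner plays an arm $k_t$ and observes $r_{t,k_t}$.

**Regret.** Let $\mu^*(x)\ge\mu^{**}(x)$ be the two largest entries of $(\mu_k(x))_{k\in[K]}$, counted with multiplicity. Put $\Delta_k=\mu^*-\mu_k$ and $\Delta=\mu^*-\mu^{**}$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_{k_t}(X_t).$$

### 2.1 Assumptions and problem class

Fix $\alpha\ge0$ and $C_0,C_\alpha\ge1$.

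**Assumption 1 (Monotonicity).** Every $\mu_k:\mathcal X\to[0,1]$ is isotonic.

**Assumption 2 (Average density).** $\bar P$ has a Lebesgue density bounded above by $C_0$.

**Assumption 3 (Margin).** $\bar P(\Delta\le\eta)\le C_\alpha\eta^\alpha$ for $0<\eta\le1/8$.

*Discussion.* Assumptions 2 and 3 are unaffected by reordering the contexts. For instance, an adversary who knows the mean rewards may draw an i.i.d. sample and present it in any order. No lower bound on the density is required. As in Goldenshluger and Zeevi (2013), the margin condition counts ties. It is vacuous for $\alpha=0$, and it extends to all $\eta>0$ with constant $8^\alpha C_\alpha$.

**Definition 1 (Problem class).** $\Gamma_\infty$ is the set of instances satisfying Assumptions 1–3. For an integer $S\ge1$, $\Gamma_S$ is the subset whose contexts have $S$ phases.

## 3 Proposed Policy

Throughout, we set
$$H=\lceil2\log_2T\rceil,\qquad \Lambda=\lceil32\log T\rceil,\qquad N=K(H+1)^2,\qquad \theta_m=\sqrt{m\Lambda/N}.$$

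**Definition 2 (Dyadic tree).** For $0\le h\le H$, let $\mathcal T_h$ be the partition of $\mathcal X$ into dyadic cubes, called *bins*, of side $V_h=2^{-h}$. The children of a bin in $\mathcal T_h$ are the $2^d$ bins of $\mathcal T_{h+1}$ that it contains.

The policy maintains a set of bins, its *leaves*, that partition $\mathcal X$.

**Definition 3 (Blocks).** Fix a leaf $B$, and count only the rounds after $B$ became a leaf. Let $B'\subseteq B$ be a bin of depth $h$, and let $0\le j\le H$ and $i\ge1$. The visits to $B'$ numbered $i2^j,\dots,(i+1)2^j-1$ form a *block of $B'$*, of *type* $(h,j)$ and *length* $2^j$. The block is *complete* once all these visits have occurred.

A round lies in at most one block of each type. Since $i\ge1$, a block of length $m$ cannot start before the $m$-th round of $B$.

**Algorithm 1 (Tree policy with audits).** Initially the only leaf is $\mathcal X$. Each new leaf $B$ receives a set $\mathcal A_B=[K]$ and a fresh copy of the anytime Exp3-IX algorithm (Neu, 2015). It inherits no data. In round $t$:

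1. Find the leaf $B$ containing $X_t$. Let $s$ be the number of rounds it has served, including this one.
2. Each block of length $m\ge N\Lambda$ that starts now becomes an *audit*, independently, with probability $\sqrt{m/s}$. In a new audit all arms are *active* and have score zero.
3. Draw $(h,j,k)$ uniformly from the $N$ elements of $\{0,\dots,H\}^2\times[K]$.
4. If the round lies in an audit of type $(h,j)$ in which $k$ is active:
   - Play $k$ and add the reward to its score in that audit.
   - In that audit, deactivate every arm whose score is more than $3\theta_m$ below the largest active score, where $m$ is the audit's length.
   - Remove the deactivated arms from $\mathcal A_B$.
5. Otherwise, let the Exp3-IX copy of $B$ choose the arm and receive the reward.
6. If $\mathcal A_B$ is empty and $B$ has depth less than $H$, replace $B$ by its children.

### 3.1 Policy

**Bin splitting:** The set $\mathcal A_B$ lists the arms that no audit has yet found to be clearly inferior somewhere in $B$. It does not restrict play. Its only purpose is to decide when $B$ should be split.

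**Arm selection:** Exp3-IX competes with every fixed arm, and hence with the last arm remaining in $\mathcal A_B$. The audits ensure that this arm has itself incurred little regret. They start with all $K$ arms, so they can discover an arm that has become good in a newly visited region.

**Why dimension two is critical:** Auditing a bin with $n$ visits costs about $\sqrt{Kn}$. At side length $V$, an isotonic function has a jump of constant size in at most $CV^{1-d}$ bins. Auditing these costs about $\sqrt{KT}\,V^{1-d/2}$. For $d\ge2$ this is largest at fine scales, which must be explored even without drift.

## 4 Regret Analysis

Our first bound assumes nothing about the shape of the rewards. For a bin $B$, let
$$g_B=\min_{k\in[K]}\ \sup_{x\in B}\Delta_k(x).$$

**Theorem 1 (Arbitrary rewards and contexts).** Let $\mu_1,\dots,\mu_K$ be arbitrary. Let $x_1,\dots,x_n$, with $n\le T$, be a fixed sequence having $n_B$ terms in bin $B$. The expected regret of Algorithm 1 on this sequence is at most $C(\log T)^{7/2}\,\mathcal Q$, where $C$ depends only on $d$ and
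$$\mathcal Q=\sqrt{Kn}+\sum_{h<H}\sum_{B\in\mathcal T_h}\min\{\sqrt{Kn_B},\,n_Bg_B\}+\sum_{B\in\mathcal T_H}n_B\mathbf 1\{g_B>T^{-1/2}\}.\tag{1}$$

**Discussion.** A bin on which one arm is always optimal contributes nothing to the sums. Any other bin of depth less than $H$ contributes the smaller of a learning cost and an approximation cost. The bound depends on the contexts only through their counts.

### 4.1 Isotonic rewards

Let
$$\kappa=\frac{1+\alpha}{2+d(1+\alpha)}.$$

**Theorem 2 (Arbitrary drift).** On every instance in $\Gamma_\infty$, Algorithm 1 satisfies
$$\mathcal R(T)\le C(\log T)^6\left(T(K/T)^\kappa+\sqrt{KT}\right).$$

**Discussion.** The first term dominates when $\kappa\le1/2$, which holds exactly when $d\ge2$ or $\alpha\le1$. The policy uses none of $\mathcal C$, $\alpha$, $C_0$ and $C_\alpha$.

**Remark 1 (Other reward classes).** Let $o_B=\max_k\sup_{x,y\in B}|\mu_k(x)-\mu_k(y)|$. Theorem 2 remains true if Assumption 1 is replaced by $\sum_{B\in\mathcal T_h}o_B\le CV_h^{1-d}$ for all $h$, because Lemma 4 then holds with $\omega_B=2o_B$. This covers piecewise Lipschitz rewards with jumps along finitely many Lipschitz hypersurfaces.

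### 4.2 Multiple shifts

The next result gives the minimax rate for every number of phases.

**Theorem 3 (Minimax regret).** For $S\in\{1,2,\dots\}\cup\{\infty\}$, let
$$\Phi=T\left(\frac KT\right)^{\kappa}\times\begin{cases}1,&d\ge2\text{ or }\alpha\le1,\\[2pt] \min\{S,\sqrt{T/K}\}^{\frac{\alpha-1}{\alpha+3}},&d=1\text{ and }\alpha>1.\end{cases}$$
Then
$$c\,\Phi\ \le\ \inf_{\text{policies}}\ \sup_{\Gamma_S}\ \mathcal R(T)\ \le\ C(\log T)^6\,\Phi.$$
The lower bound holds with $\bar P$ uniform, even if the law of the contexts is known.

**Discussion.** For $d\ge2$, arbitrary drift has the same minimax rate as uniform i.i.d. contexts. For $d=1$ and $\alpha>1$, the rate rises from $K^{\frac{1+\alpha}{3+\alpha}}T^{\frac2{3+\alpha}}$ at $S=1$ to $\sqrt{KT}$ at $S=\sqrt{T/K}$. Algorithm 1 attains $\Phi$ up to logarithms except when $d=1$, $\alpha>1$ and $S<\sqrt{T/K}$. In that case we add a screening step that uses the cone, $\alpha$ and $S$, but not the change points.

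*Proof sketch.* The lower bound hides independent bandit problems in incomparable cells of thin slabs. For $d=1$, each phase reveals a new slice of every slab, in which an inferior arm may have become optimal. The screening step finds the optimal arm wherever the gap is large and passes the other rounds to Algorithm 1. Full proofs of all three theorems are in Appendices B–D.

## 5 Conclusion

We found the minimax regret of isotonic contextual bandits as a function of the horizon, the number of arms, the dimension, the margin and the number of shifts. Drift changes the polynomial rate only for scalar contexts with $\alpha>1$. We have not optimized the logarithmic factors. Adapting to $\alpha$ and $S$ in the exceptional case, and handling contexts that react to the learner's actions, remain open.

# Appendix

## A Related Work

1. **Non-stationary bandits:** Randomly scheduled re-exploration at several time scales comes from Auer et al. (2019) and Chen et al. (2019). From Suk and Kpotufe (2022) we take the notion of a safe arm, the rule of restarting once every arm has been refuted, and the comparison with the last surviving arm. Suk and Kpotufe (2023) apply these ideas to changing Lipschitz rewards under a fixed context distribution. Our audits run on a separate visit clock for each sub-bin, which is what makes (1) independent of the order of arrival.

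2. **Trees and monotone functions:** Adaptive dyadic partitions for bandits appear in Perchet and Rigollet (2013). Counting the cubes on which a monotone function varies appreciably is the basis of entropy bounds such as that of Gao and Wellner (2007).

3. **Lower bounds:** We combine the independent cells of Rigollet and Zeevi (2010), the antichains of Han et al. (2019), and the hidden change argument of Garivier and Moulines (2011).

## B Proof of Theorem 1

We use the following consequence of Neu (2015, Theorem 1). Fix a sequence of reward vectors in $[0,1]^K$, an integer $\nu$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the reward of anytime Exp3-IX over its first $\nu$ rounds is at least that of the best arm minus $C\sqrt{K\nu}\log(K/\delta)$.

Call a bin *safe* if $n_Bg_B^2\le K$. Grow a *reference tree* from the root by splitting each unsafe bin of depth less than $H$. Let $\mathcal L$ be its set of terminal bins, and let $\mathcal L_B=\{L\in\mathcal L:L\subseteq B\}$. This tree is deterministic.

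Fix a bin $B$ of the reference tree with $n_B\ge1$. Condition on the history up to the moment it becomes a leaf of the policy. For the analysis, continue steps 1–5 in $B$ to the end of the sequence, even if $B$ is split. The blocks are then deterministic.

We generate the rewards in steps 4 and 5 from two independent copies of the reward table. This does not change the law of the process, since each round selects its copy before any of its rewards are seen. Below, $r_{t,k}$ refers to the first copy. Within a given block, $\xi_{t,k}$ is the indicator that step 3 draws the type of that block together with arm $k$.

A block $I$ of length $m$ is *bad for $k$* if it is a block of a safe $L\in\mathcal L_B$, it is eventually complete, and
$$\sum_{t\in I}\Delta_k(x_t)>6N\theta_m=6\sqrt{mN\Lambda}.$$
Since $\Delta_k\le1$, a bad block has $m>N\Lambda$. For each $k$, list the bad blocks in order of completion, breaking ties arbitrarily.

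**Lemma 1 (Good event).** With probability at least $1-CT^{-3}$, the following statements hold.

(i) For every initial segment $I'$ of a block of length $m\ge N\Lambda$, and all arms $k,k'$,
$$\Big|\sum_{t\in I'}\Big(\xi_{t,k}r_{t,k}-\frac{\mu_k(x_t)}N\Big)\Big|\le\theta_m,\qquad \Big|\sum_{t\in I'}\Big(\xi_{t,k}-\frac1N\Big)(\mu_{k'}-\mu_k)(x_t)\Big|\le\theta_m.$$

(ii) For every arm $k$, the sum of $(\mu_k-\mu_{k_t})(x_t)$ over any initial segment of the Exp3-IX rounds is at most $C\Lambda\sqrt{Kn_B}$.

(iii) For every arm $k$, any initial segment of its list of bad blocks whose lengths satisfy $\sum\sqrt m\ge\Lambda\sqrt{n_B}$ contains an audit.

*Proof.* Each sum in (i) has at most $m$ independent centred terms, each bounded by $1$ and with variance at most $1/N$. Since $\theta_m\le m/N$, Bernstein's inequality gives failure probability at most $2e^{-3\Lambda/8}\le2T^{-12}$. An initial segment is determined by its type and its last round. Hence there are at most $T(H+1)^2K^2\le4T^5$ choices of $(I',k,k')$.

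The set of Exp3-IX rounds is independent of the second reward table and of the coins of Exp3-IX. Thus (ii) follows from Neu's bound with $\delta=T^{-4}$, Azuma's inequality, and a union bound over arms and segment lengths.

Bad blocks become audits independently, each with probability at least $\sqrt{m/n_B}$. The shortest segment in (iii) therefore contains no audit with probability at most $e^{-\Lambda}$. A union bound over $k$ finishes the proof. ∎

**Lemma 2 (Audits).** Work on the good event. Let $L\in\mathcal L_B$ be safe, and let $k_L$ attain the minimum in $g_L$.

(a) No audit of a bin contained in $L$ deactivates $k_L$.

(b) If an audit of $L$ is bad for $k$, then $k$ has left $\mathcal A_B$ by the end of its last round.

*Proof.* An initial segment $I'$ of an audit as in (a) has at most $\min\{m,n_L\}$ rounds. So
$$\frac1N\sum_{t\in I'}\Delta_{k_L}(x_t)\le\frac{\min\{m,n_L\}}N\sqrt{\frac K{n_L}}\le\frac{\sqrt{Km}}N\le\theta_m.$$
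While an arm $k$ is active, its score is $\sum_{t\in I'}\xi_{t,k}r_{t,k}$. By (i), no active arm ever leads $k_L$ by more than $3\theta_m$. This proves (a).

In (b), suppose $k$ were still active after the last round. Then $k_L$ would lead it by more than $6\theta_m-\theta_m-2\theta_m=3\theta_m$, contrary to step 4. ∎

**Lemma 3 (Regret in one bin).** The expected regret over the rounds served by $B$ is at most
$$C\Lambda^{3/2}\sqrt N\sum_{L\in\mathcal L_B}\sqrt{n_L}\ +\sum_{L\in\mathcal L_B\text{ unsafe}}n_L.$$
If $B\in\mathcal L$, the policy splits $B$ with probability at most $CT^{-3}$.

*Proof.* An unsafe member of $\mathcal L$ has depth $H$, and both claims are trivial for it. If $B$ is a safe member of $\mathcal L$, Lemma 2(a) keeps $k_B$ in $\mathcal A_B$ on the good event. This proves the second claim.

For the first claim, the complement of the good event contributes at most $C$, so work on the good event. Let $\tau$ be the last round actually served by $B$; if there is none, the regret is zero. Some arm $k^\circ$ belongs to $\mathcal A_B$ at the start of round $\tau$. This follows from step 6 if $B$ has depth less than $H$, and from Lemma 2(a) otherwise. Write
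$$\Delta_{k_t}=(\mu_{k^\circ}-\mu_{k_t})+\Delta_{k^\circ}.$$
By (ii), the first term sums to at most $C\Lambda\sqrt{Kn_B}$ over the Exp3-IX rounds. Two contributions remain.

*The first term on audit rounds.* Fix an audit of length $m$ and an arm $k$. Let $I'$ consist of its rounds, up to and including $\tau$, at whose start $k$ is active. Both $k$ and $k^\circ$ are active at the start of the last round of $I'$. After that round, $k^\circ$ therefore leads $k$ by at most $3\theta_m+1$. Using both parts of (i), and $\theta_m\ge1$,
$$\sum_{t\in I'}\xi_{t,k}(\mu_{k^\circ}-\mu_k)(x_t)\le\theta_m+\frac1N\sum_{t\in I'}(\mu_{k^\circ}-\mu_k)(x_t)\le6\theta_m+1\le7\theta_m.$$
Each audit thus contributes at most $7K\theta_m$.

Fix a type, with length $m$. At most $s/m$ blocks of this type start in the first $s$ rounds of $B$. So the $i$-th one is audited with probability at most $i^{-1/2}$, and the expected number of such audits in the continued run is at most $2\sqrt{n_B/m}$. Summing over types, the expected contribution is at most
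$$(H+1)^2\cdot14K\sqrt{n_B\Lambda/N}=14\sqrt{n_BN\Lambda}.$$

*The second term.* By Lemma 2(b), no block that is bad for $k^\circ$ and complete before round $\tau$ is an audit. By (iii), the lengths of these blocks satisfy $\sum\sqrt m\le\Lambda\sqrt{n_B}$.

Suppose a safe $L\in\mathcal L_B$ has $\nu\le n_L$ visits in this run before $\tau$. Partition $\{1,\dots,\nu\}$ into blocks as follows. Take $\{2^j,\dots,2^{j+1}-1\}$ for $j=0,1,\dots$ as long as it fits, and then cover the remainder by its binary expansion, in decreasing order of length. At most two blocks have any given length, so the square roots of the lengths sum to at most $7\sqrt{n_L}$.

Now repeatedly replace any block that is bad for $k^\circ$ by its two halves. The halves are blocks, and singletons are not bad, so the process ends. Every final block is not bad, and it is either an original block or half of a bad block completed before $\tau$. Summing over $L$ gives
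$$\sum_{t\le\tau}\Delta_{k^\circ}(x_t)\le1+6\sqrt{N\Lambda}\Big(7\sum_{L\in\mathcal L_B}\sqrt{n_L}+\sqrt2\,\Lambda\sqrt{n_B}\Big)+\sum_{L\in\mathcal L_B\text{ unsafe}}n_L,$$
where $t$ ranges over the rounds served by $B$. The claim follows because $\sqrt{n_B}\le\sum_{L\in\mathcal L_B}\sqrt{n_L}$. ∎

*Proof of Theorem 1.* A round is served outside the reference tree only if the policy has split the member of $\mathcal L$ containing its context. By Lemma 3, such rounds contribute at most $CnT^{-3}$.

Sum Lemma 3 over the reference tree. Each $L\in\mathcal L$ is counted at most $H+1$ times, and $(H+1)\Lambda^{3/2}\sqrt N\le C(\log T)^{7/2}\sqrt K$. By Cauchy–Schwarz over the children of each internal bin,
$$\sum_{L\in\mathcal L}\sqrt{Kn_L}\le\sqrt{Kn}+2^{d/2}\sum_{B\text{ internal}}\sqrt{Kn_B}.$$
An internal bin is unsafe, so $\sqrt{Kn_B}=\min\{\sqrt{Kn_B},n_Bg_B\}$. An unsafe $L\in\mathcal L$ has depth $H$ and $g_L>T^{-1/2}$. These give the three terms of (1). ∎

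## C Proof of Theorem 2

**Lemma 4 (Oscillation).** Under Assumption 1 there are numbers $\omega_B\in[0,2]$ such that:

(a) $\sum_{B\in\mathcal T_h}\omega_B\le CV_h^{1-d}$ for every $h$;

(b) $g_B\le\omega_B$;

(c) if $g_B>0$, then $\Delta\le\omega_B$ throughout $B$.

*Proof.* The order statistics $\mu^*$ and $\mu^{**}$ are isotonic. Hence so is $\phi=\mu^*+\mu^{**}$, which takes values in $[0,2]$. Since $\mathcal C$ has interior, there is $v\in\mathbb Z^d\setminus\{0\}$ with $v+[-1,1]^d\subset\mathcal C$. For $B\in\mathcal T_h$ with centre $x_B$, put $x^\pm=x_B\pm V_hv$. Then $x^-\preceq x\preceq x^+$ for all $x\in B$.

For at most $2d\|v\|_\infty V_h^{1-d}$ bins, one of $x^\pm$ lies outside $\mathcal X$. Give these $\omega_B=1$, so that (b) and (c) are trivial. For the other bins, $x^\pm$ are centres of bins, and we set $\omega_B=\phi(x^+)-\phi(x^-)$.

The centres split into at most $d\|v\|_\infty V_h^{1-d}$ maximal progressions with step $V_hv$. Along each progression the differences $\phi(x^+)-\phi(x^-)$ telescope to at most $4$. This proves (a).

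Let $k$ be optimal at $x^-$. On $B$ we have $\Delta_k\le\mu^*(x^+)-\mu^*(x^-)\le\omega_B$, which proves (b).

If $g_B>0$, then $k$ is suboptimal at some $y\in B$, and so
$$\mu^{**}(x^+)\ge\mu^{**}(y)\ge\mu_k(y)\ge\mu^*(x^-).$$
For every $x\in B$ it follows that
$$\Delta(x)\le\mu^*(x^+)-\mu^{**}(x^-)=\omega_B-\big(\mu^{**}(x^+)-\mu^*(x^-)\big)\le\omega_B.\qquad∎$$

*Proof of Theorem 2.* Apply Theorem 1 conditionally on the contexts. Since $\mathcal Q$ is concave in the counts, Jensen's inequality lets us evaluate it at $n_B=T\bar P(B)\le C_0TV_h^d$.

Let $\epsilon=(K/T)^{1/(2+d(1+\alpha))}$, so that $T\epsilon^{1+\alpha}=T(K/T)^\kappa$. By Lemma 4(a) and (b),
$$\sum_{B\in\mathcal T_h}n_Bg_B\le CTV_h.\tag{2}$$
The last term of (1) is therefore at most $CT^{3/2}V_H\le C$.

Fix $h<H$. By Lemma 4(b) and (c), the bins with $\omega_B\le\epsilon$ contribute at most $\epsilon T\bar P(\Delta\le\epsilon)\le CT\epsilon^{1+\alpha}$. It remains to treat the bins with $\omega_B>\epsilon$ and $g_B>0$.

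*Case $d\ge2$.* If $V_h\le\epsilon^{1+\alpha}$, then (2) suffices. Otherwise, there are at most $CV_h^{1-d}/\epsilon$ such bins, and they contribute at most
$$C\epsilon^{-1}V_h^{1-d/2}\sqrt{KT}\le C\epsilon^{-1+(1+\alpha)(1-d/2)}\sqrt{KT}=CT\epsilon^{1+\alpha}.$$

*Case $d=1$.* Group these bins into $O(\log T)$ classes $\eta/2<\omega_B\le\eta$, with $\eta=2\epsilon,4\epsilon,\dots$ and $\eta\le4$. A class has at most $C/\eta$ bins, all contained in $\{\Delta\le\eta\}$. By Cauchy–Schwarz,
$$\sum_{B\text{ in the class}}\sqrt{Kn_B}\le C\Big(\frac K\eta\sum_{B\text{ in the class}}n_B\Big)^{1/2}.\tag{3}$$
This is at most $C\sqrt{KT\eta^{\alpha-1}}$. For $\alpha\ge1$ it is at most $C\sqrt{KT}$. For $\alpha\le1$ it is at most $C\sqrt{KT\epsilon^{\alpha-1}}=CT\epsilon^{1+\alpha}$.

Summing over depths and classes costs a factor $O(\log^2T)$. ∎

## D Proof of Theorem 3

### D.1 Lower bound

Let $q=\lfloor\min\{S,\sqrt{T/K}\}\rfloor$ if $d=1$ and $\alpha>1$, and let $q=1$ otherwise. For a small constant $c_0$, set
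$$\epsilon=\tfrac18(Kq^2/T)^{1/(2+d(1+\alpha))},\qquad V=c_0\epsilon^{1+\alpha},\qquad M=\lfloor1/(4\epsilon)\rfloor.$$
We prove a lower bound of $cTV/q$. This is of order $T(K/T)^\kappa q^{2\kappa-1}$, and $2\kappa-1=\frac{\alpha-1}{\alpha+3}$ when $d=1$. So it is at least $c\Phi$.

**Cells.** Since $\mathcal C$ is closed, convex and contains no line, there are a unit vector $u$ and $c_1>0$ with $\langle u,z\rangle\ge c_1\|z\|_2$ for all $z\in\mathcal C$. Let $x_0$ be the centre of $\mathcal X$. For $0\le i<M$ define the slab
$$W_i=\{x\in\mathcal X:\ iV\le\langle u,x-x_0\rangle<(i+1)V\}.$$
For small $c_0$, the total volume of the slabs is at most $CMV\le\epsilon^\alpha$.

If $d=1$, each slab is one *cell*. If $d\ge2$, place in each slab at least $cV^{1-d}$ closed balls of radius $V/4$, at mutual distances greater than $2V/c_1$. The cell of a ball consists of the points of its slab that are $\succeq$ some point of the ball. Comparable points of one slab are within distance $V/c_1$, so the cells are disjoint.

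In either case there are at least $cV^{1-d}/\epsilon$ cells. Each has volume at least $cV^d$ and is upward closed within its slab.

**Contexts.** If $q=1$, the contexts are i.i.d. uniform and each cell is a single *slice*. Otherwise $d=1$, and we split time into $q$ phases of lengths $T_j\ge T/(2q)$. Cut each cell into $q$ slices of lengths $VT_j/T$, numbered in $\preceq$-increasing order. In phase $j$, the density is $T/T_j$ on the $j$-th slices, $0$ on the other slices, and $1$ outside the slabs. Then $\bar P$ is uniform.

In both cases, the number $n_j$ of visits to slice $j$ of a given cell is binomial, with
$$\mathbb En_j\ge cTV^d/q\ge cKq/\epsilon^2.$$

**Rewards.** All rewards are independent Bernoulli variables. The baseline means are as follows, with $b_i=\frac14+2\epsilon i$.

| Region | Arm 1 | Arms $2,\dots,K$ |
|---|---|---|
| Below the slabs | $1/4$ | $0$ |
| Slab $W_i$ | $b_i+\epsilon$ | $b_i$ |
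| Above the slabs | $1$ | $3/4$ |

Each cell is modified independently. With probability $1/2$ it is left unchanged. Otherwise, choose $(k,j)$ uniformly from $\{2,\dots,K\}\times[q]$ and raise arm $k$ by $2\epsilon$ on slices $j,\dots,q$ of the cell.

The means on $W_i$ lie in $[b_i,b_{i+1}]\subseteq[\frac14,\frac34]$, and the raised sets are upward closed within $W_i$. Thus Assumption 1 holds. The gap $\Delta$ equals $\epsilon$ on the slabs and $1/4$ elsewhere, so Assumption 3 holds as well.

**Regret in one cell.** Condition on the contexts and on the choices in all other cells. Write $\mathbb E_0$ and $\mathbb E_{kj}$ for expectations when this cell is unchanged or modified by $(k,j)$. Let $Z_{kj}$ count the pulls of arm $k$ in its slice $j$. The Bayes regret in the cell is at least
$$\frac12\sum_{j=1}^q\sum_{k=2}^K\left[\epsilon\,\mathbb E_0Z_{kj}+\frac{\epsilon\,(n_j-\mathbb E_{kj}Z_{kj})}{(K-1)q}\right].\tag{4}$$

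Up to the end of phase $j$, the two instances differ only on the pulls counted by $Z_{kj}$. Each such pull contributes at most $22\epsilon^2$ to the Kullback–Leibler divergence. Pinsker's inequality gives
$$\mathbb E_{kj}Z_{kj}\le\mathbb E_0Z_{kj}+n_j\sqrt{11\epsilon^2\,\mathbb E_0Z_{kj}}.$$
So either $\mathbb E_0Z_{kj}\ge\min\{n_j/4,\,1/(44\epsilon^2)\}$, or $\mathbb E_{kj}Z_{kj}\le3n_j/4$. It follows that (4) is at least
$$\frac12\sum_{j=1}^q\min\Big\{\frac{K-1}{44\epsilon},\frac{\epsilon n_j}{4q}\Big\}\ge\frac{c\,\epsilon}q\sum_{j=1}^q\min\{A,n_j\},\qquad A=\frac{Kq}{\epsilon^2}.$$

Since $n_j$ is binomial and $A\ge1$,
$$\mathbb E\min\{A,n_j\}\ge A\big(1-\mathbb Ee^{-n_j/A}\big)\ge A\big(1-e^{-\mathbb En_j/(2A)}\big)\ge cA.$$
Each cell therefore contributes at least $cKq/\epsilon$. The total over all cells is at least $cKqV^{1-d}/\epsilon^2\ge cTV/q$. ∎

### D.2 Upper bound

Theorem 2 covers all cases except $d=1$, $\alpha>1$ and $S<\sqrt{T/K}$. Consider that case, and assume by symmetry that $\preceq$ is the usual order. Set
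$$\epsilon=(KS^2/T)^{1/(3+\alpha)},\qquad n_0=\lceil\Lambda/\epsilon^2\rceil,\qquad M=5\lceil2/\epsilon\rceil.$$
Then $\Phi=KS/\epsilon^2=\sqrt{KT\epsilon^{\alpha-1}}$ and $M\le15/\epsilon\le15T$.

**The screening policy.** Each point of $[0,1]$ is *undecided*, *labelled* with an arm, or *forwarded*. Initially the undecided set $U$ is all of $[0,1]$. At a labelled context, play the label. Give all forwarded contexts to a single copy of Algorithm 1. Undecided contexts are handled in consecutive epochs, each of which uses fresh data and proceeds as follows.

1. Play arbitrary arms at the first $M\Lambda-1$ undecided contexts. Let $z_i$ be their $(i\Lambda)$-th order statistic, with $z_0=0$ and $z_M=1$. Let $J_i=(z_{i-1},z_i]$, and include $0$ in $J_1$.

2. Treat the subsequent undecided contexts separately in each $J_i$. An arm with $p_k$ pulls and empirical mean $\hat\mu_k$ in this interval has index $u_k=\hat\mu_k+\sqrt{\Lambda/p_k}$, with $u_k=\infty$ if $p_k=0$. The *candidates* are the arms with $u_k\ge\max_{k'}u_{k'}-5\epsilon$. Play a least-pulled candidate.

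3. The first time all candidates in $J_i$ have at least $n_0$ pulls, record the candidate set $D_i$ and the value $w_i=\max_ku_k$. This happens within $Kn_0$ visits, since every earlier visit pulls an arm with fewer than $n_0$ pulls.

4. End the epoch when some interval has had $16Kn_0$ visits. Then consider $i=3,8,\dots,M-2$. Say that $i$ *passes* if $w_{i-2},w_i,w_{i+2}$ have been recorded, $w_i-w_{i-2}\le3\epsilon$ and $w_{i+2}-w_i\le3\epsilon$. For each $i$ that passes:
   - If $D_i$ is a single arm, label $U\cap J_{i-1}$ with that arm.
   - Otherwise, forward $U\cap J_{i+1}$.

Let $\bar\mu_k$ be the average of $\mu_k(X_t)$ over the $p_k$ pulls. By Azuma–Hoeffding and a union bound, with probability at least $1-CT^{-3}$ we have $|\hat\mu_k-\bar\mu_k|\le\sqrt{\Lambda/p_k}$ for all epochs, intervals, arms and counts. On this event $\mathcal G$, in the interval $J_i$ and for $p_k\ge1$,
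$$\mu_k(z_{i-1})\le u_k\le\bar\mu_k+2\sqrt{\Lambda/p_k}\le\mu_k(z_i)+2\sqrt{\Lambda/p_k}.\tag{5}$$
This holds whether or not the epoch contains a change point.

**Lemma 5 (Screening).** On $\mathcal G$, every label is optimal, every forwarded point has $\Delta\le10\epsilon$, and the undecided rounds of each epoch incur regret at most $CK\Lambda/\epsilon^2$.

*Proof.* By (5), every record satisfies
$$\mu^*(z_{i-1})\le w_i\le\mu^*(z_i)+2\epsilon.\tag{6}$$
Moreover, $\mu_k(z_i)\ge w_i-7\epsilon$ for $k\in D_i$, and $\mu_k(z_{i-1})<w_i-5\epsilon$ for $k\notin D_i$.

Suppose $i$ passes. On $J_{i-1}$ we have $\mu^*\ge w_{i-2}-2\epsilon\ge w_i-5\epsilon$, so no arm outside $D_i$ is optimal there. On $J_{i+1}$ we have $\mu^*\le w_{i+2}\le w_i+3\epsilon$. If $|D_i|\ge2$, we also have $\mu^{**}\ge w_i-7\epsilon$ there. This proves the first two claims.

Consider the last pull of arm $k$ in $J_i$, and suppose it has $p_k\ge1$ earlier pulls. Since $k$ is then a candidate, (5) gives
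$$\bar\mu_k\ge\mu^*(z_{i-1})-5\epsilon-2\sqrt{\Lambda/p_k}.$$
The regret of the $\nu\le16Kn_0$ visits to $J_i$ is therefore at most
$$\nu\big(\mu^*(z_i)-\mu^*(z_{i-1})+5\epsilon\big)+2\sqrt{K\nu\Lambda}+K.$$
Sum over $i$, using that the increments of $\mu^*$ add up to at most $1$. Adding $M\Lambda$ for step 1 gives the third claim. ∎

**Lemma 6 (Number of epochs).** With probability at least $1-CT^{-3}$, there are at most $CS\log T$ epochs.

*Proof.* At most $S$ epochs straddle a change point or are unfinished. Call the others *regular*.

Consider an epoch that begins in a phase with law $P$, where $P(U)>0$. By Assumption 2, $P$ has no atoms. Given the past, the undecided contexts in the rest of the phase form an initial part of an infinite i.i.d. sequence with law $P(\cdot\mid U)$. We define two events in terms of that infinite sequence.

First, each $P(J_i\mid U)$ is distributed as the $\Lambda$-th smallest of $M\Lambda-1$ uniform variables. By Chernoff's bound it lies in $[\frac1{2M},\frac2M]$, except with probability $2e^{-\Lambda/6}$. Second, given these masses, each interval receives at least $Kn_0$ and fewer than $16Kn_0$ of the next $4MKn_0$ terms, except with probability $2e^{-\Lambda/6}$. A union bound over intervals and at most $T$ epochs costs $CT^{-3}$.

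On these events and $\mathcal G$, every interval has a record at the end of each regular epoch. There are $M/5\ge2/\epsilon$ indices in step 4, and fewer than $1/\epsilon$ of them have $\mu^*(z_{i+2})-\mu^*(z_{i-3})>\epsilon$. All the others pass, by (6). So a regular epoch removes at least $M/10$ intervals from $U$ and multiplies $P(U)$ by at most $19/20$.

After $C\log T$ regular epochs in a phase, $P(U)\le T^{-4}$. The probability that some context ever falls in $U$ while $U$ has mass at most $T^{-4}$ under the current law is at most $T^{-3}$. Outside this event, each phase contains at most $C\log T$ regular epochs. ∎

By Lemmas 5 and 6, the labelled and undecided rounds contribute at most $C\Phi\log^2T$ to the expected regret.

For the forwarded rounds, use an independent copy of the reward table, as in Appendix B. Screening never consults Algorithm 1. Given the contexts and the screening rewards, the forwarded contexts are therefore a fixed sequence, and Theorem 1 applies. On $\mathcal G$ they all lie in $\{\Delta\le10\epsilon\}$. Since $\mathcal Q$ is nondecreasing and concave in the counts, it suffices to evaluate it at
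$$n_B=T\bar P\big(B\cap\{\Delta\le10\epsilon\}\big).$$

The first term of (1) is at most $C\sqrt{KT\epsilon^\alpha}\le C\Phi$. The last is at most $C$, by (2). At each depth, the bins with $\omega_B\le1/T$ contribute at most $1$. Group the remaining bins with $g_B>0$ into $O(\log T)$ classes $\eta/2<\omega_B\le\eta$. By (3) and $\alpha>1$, each class contributes at most
$$C\sqrt{KT\min\{\eta,10\epsilon\}^\alpha/\eta}\le C\sqrt{KT\epsilon^{\alpha-1}}=C\Phi.$$
Hence $\mathcal Q\le C\Phi\log^2T$. The complement of $\mathcal G$ contributes at most $C$, and so $\mathcal R(T)\le C(\log T)^6\,\Phi$. ∎
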